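# How Many Kronecker Products Does a Signal Region Need? A Weyl Law and a Sharp Affine Isoperimetric Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, with the exact constant, how well an image supported on a geometric region can be approximated by $R$ Kronecker products. The sparse Kronecker product decomposition (SKPD) is applied to such images, but its theory assumes that the decomposition is exact. For an $m$-dimensional image cut into $p^m$ blocks of $d^m$ pixels, we prove that the best squared error is $(\kappa+o(1))\,p^{m-1}d^mR^{-1/m}$ throughout the range $1\ll R\ll\min(p^{m-1},d^m)$. The constant $\kappa$ is an explicit function of a symmetrized affine surface area of the region. The result covers all smooth regions and all convex bodies, and it gives the exact first-order error of least squares in image regression. We also identify the limits of the optimal dictionaries, which cannot tell a disc from a Reuleaux triangle. Finally, a new sharp affine isoperimetric inequality identifies the hardest convex planar region of given area. It is bounded by three quarter-ellipses, and it needs $9/8$ times as many terms as a disc.

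## 1 Introduction

This paper studies a basic question about Kronecker models for images: how many terms does a given shape need? The question comes from the SKPD of Wu and Feng (2022), which detects signal regions in image regression by writing the coefficient image as

$$\mathcal C=\sum_{r=1}^R\mathcal A_r\otimes\mathcal B_r .$$

The sparse "location indicators" $\mathcal A_r$ select blocks, and the "dictionaries" $\mathcal B_r$ are meant to describe the shape and intensity of the signal. The guarantees of Wu and Feng require an exact decomposition with $R$ correctly specified. Their experiments use discs, balls and a butterfly on grids that do not match the signal, and their Figure 1 counts the terms needed in a few such cases by inspection. For these signals the approximation error is a floor that no sample size removes.

By Van Loan and Pitsianis (1993), this error is the tail sum of the squared singular values of a rearranged matrix. Cai, Chen and Xiao (2022) select the block size from data. Fuller, Español and Kilmer (2026) bound the exact Kronecker rank by Toeplitz, Hankel or sparsity structure. Upper bounds for Kronecker and tensor train approximation are known under smoothness or Fourier decay assumptions (Tyrtyshnikov, 2004; Ali and Nouy, 2020; Lindsey, 2023; Jobst et al., 2023). To our knowledge, no exact asymptotic constant has been found for a curved region, even for a disc.

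We give three results. The first is a Weyl law for the singular values, whose constant is an affine invariant $\Omega$ of the region. The second describes the optimal dictionaries as principal components of a Lévy Brownian field. The third is the inequality $\Omega^3\le 9\pi^2|K|$ for planar convex bodies $K$, with its equality cases.

Several ideas come from elsewhere. Replacing an edge by a half-plane inside a small block is the principle of wedgelets (Donoho, 1999), and a covering argument then gives the order of the upper bound. Random half-spaces generate Lévy's Brownian field (Chentsov, 1957). Its anisotropic versions and their link with projection bodies were studied by Molchanov and Ralchenko (2015). Weyl laws for fixed integral operators of this kind go back to Widom (1963) and Birman and Solomyak (1970). Affine curvature integrals are known to govern random polytopes (Schütt, 1994) and anisotropic triangulations of images (Mirebeau and Cohen, 2011). Our inequality builds on the hexagon method of Chakerian (1966).

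The main difficulty is that the matrix changes with $R$. It has only $O(p^{m-1})$ boundary rows, and we allow $R$ to be almost as large. The boundary blocks must therefore be equidistributed among half-spaces down to just above their mean spacing. We prove this by counting pairs of lattice points.

Section 2 sets up the model, and Section 3 describes the consequences for the rank and block size. Section 4 states the theorems. All proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for Lebesgue measure and for the Euclidean norm, $S$ for surface measure, and $\|\omega\|$ for the total variation of a measure. Let $Q=[0,1)^m$. Norms and inner products of functions are those of $L^2(Q)$. We write $a\sim b$ if $a/b\to1$ and $a\ll b$ if $a/b\to0$. The constant $c$ may change between occurrences.

## 2 Kronecker Approximation of a Signal Region

### 2.1 The matrix image model

Let $K\subset(0,1)^2$ be the signal region and $g$ the intensity. The image $\mathbf C\in\mathbb R^{D_1\times D_2}$ consists of the values of $g1_K$ at the pixel centres. For $D_i=p_id_i$, define

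$$E_R=\min\Big\|\mathbf C-\sum_{r=1}^R\mathbf A_r\otimes\mathbf B_r\Big\|_F^2,\qquad \mathbf A_r\in\mathbb R^{p_1\times p_2},\quad \mathbf B_r\in\mathbb R^{d_1\times d_2}.$$

Let $\mathcal R(\mathbf C)$ be the matrix whose rows are the vectorized blocks of $\mathbf C$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The map $\mathcal R$ turns Kronecker products into rank-one matrices, so

$$E_R=\sum_{r>R}\sigma_r^2 .$$

The optimal $\mathbf A_r$ are left singular vectors. They are orthonormal and, when $\sigma_r>0$, vanish on blocks that miss $K$. Hence the constraints of SKPD do not change $E_R$, provided the sparsity level is at least the number of blocks meeting $K$.

### 2.2 The tensor image model

For $K\subset(0,1)^m$ with $m\ge2$, define $\mathcal C\in\mathbb R^{D_1\times\cdots\times D_m}$, $E_R$ and $\sigma_r$ in the same way. Put

$$p=(p_1\cdots p_m)^{1/m},\qquad d=(d_1\cdots d_m)^{1/m},\qquad d_{\min}=\min_id_i .$$

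**Condition 1 (Regularity).** The function $g$ is Lipschitz on $\mathbb R^m$ and $K$ is compact. Near each boundary point, in suitable orthonormal coordinates, $K=\{(y,s):s\le\phi(y)\}$, where $\phi$ is a difference of two convex functions on $\mathbb R^{m-1}$.

This covers convex bodies, regions with $C^2$ boundary, planar regions with piecewise $C^2$ boundary and no cusps, and finite disjoint unions of these.

Let $\nu$ be the outer unit normal, and define a measure on $\mathbb S^{m-1}$ by

$$\mu(U)=\int_{\{x\in\partial K:\ \nu(x)\in U\}}g^2\,dS .$$

Let $f$ be the density of its absolutely continuous part $\mu_{\rm ac}$. Define

$$\Omega=\int_{\mathbb S^{m-1}}\Big(\frac{f(u)+f(-u)}2\Big)^{\frac m{m+1}}du,\qquad \kappa=\frac{\Omega^{(m+1)/m}}{2\pi^2m^{1/m}} .\tag{1}$$

Suppose that $g=1$ and $K$ is convex. Then $\mu=\mu_K$ is the surface area measure, and $\mathrm{as}(K)=\int f^{m/(m+1)}$ is the classical affine surface area (Schneider, 2014, Section 10.5). Thus $\Omega$ is the affine surface area of the Blaschke body of $K$. In the plane, $\Omega=\mathrm{as}\big((K-K)/2\big)$.

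## 3 Rank and Block Size Selection

Take $m=2$, $g=1$ and $\Omega>0$, and let $N=|K|D_1D_2$ be the area of the region in pixels. Theorem 1 below reads

$$E_R\sim\frac1\pi\sqrt{I(K)\,\frac{N\,d_1d_2}{R}},\qquad I(K)=\frac{\Omega^3}{8\pi^2|K|}.\tag{2}$$

First, to leading order the tuning parameters enter only through $d_1d_2/R$. The aspect ratio of the blocks and the position and orientation of the region have no effect.

Second, within the range of the theorem, the number of terms needed for $E_R\le\alpha N$ is asymptotically

$$I(K)\,\frac{d_1d_2}{\pi^2\alpha^2N}.$$

Ellipses have $I(K)=1$, and Theorem 3 shows that the maximum over convex regions is $9/8$.

Third, we can compare with local smoothing, a benchmark of Wu and Feng. Averaging over $R$ equal subsquares of each square block also uses $R$ coefficients per block. By the trace convergence in Theorem 2, its squared error for a disc is asymptotically $2\sqrt\pi\,\bar\ell\approx1.85$ times $E_R$. Here $\bar\ell\approx0.5214$ is the mean distance between two random points of the unit square.

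## 4 Theoretical Results

### 4.1 Approximation and estimation error

**Theorem 1 (Weyl law).** *Suppose Condition 1 holds, the ratios $p_i/p$ are fixed, and*

$$R\to\infty,\qquad R/p^{m-1}\to0,\qquad R/d_{\min}^m\to0 .$$

*Then*

$$E_R=(\kappa+o(1))\,\frac{p^{m-1}d^m}{R^{1/m}},\qquad \sigma_R^2=\Big(\frac\kappa m+o(1)\Big)\frac{p^{m-1}d^m}{R^{1+1/m}} .$$

**Remark 1.** The two ratios cannot merely be assumed bounded. For $g=1$ and cubic blocks, $\mathcal R(\mathcal C)$ has $d^m$ columns and at most $cp^{m-1}$ distinct rows. So $E_R=0$ once $R\ge\min(cp^{m-1},d^m)$.

**Remark 2.** Flat faces, cylindrical parts and corners contribute nothing to $\kappa$. In particular, $\kappa=0$ for polytopes.

Now consider the regression model $y_i=\langle\mathcal X_i,\mathcal C\rangle+\epsilon_i$, $i=1,\dots,n$. The entries of the $\mathcal X_i$ are independent $\mathcal N(0,1)$, and the noise is independent $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon$ fixed. Let $\mathcal C_R$ be a best $R$-term approximation of $\mathcal C$.

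**Corollary 1 (Estimation error).** *Suppose the conditions of Theorem 1 hold, $\Omega>0$ and $n\gg R(p^m+d^m)$. Let $\widehat{\mathcal C}$ be any $R$-term estimator whose residual sum of squares is at most that of $\mathcal C_R$. Then*

$$\|\widehat{\mathcal C}-\mathcal C\|_F^2=(\kappa+o_P(1))\,p^{m-1}d^mR^{-1/m}.$$

This applies to the global least squares fit, with or without the constraints described in Section 2.1. It allows $n$ to be of smaller order than the number of pixels. It makes no claim about a particular algorithm.

### 4.2 Limits of the dictionaries

Regard the right singular vectors of $\mathcal R(\mathcal C)$ as piecewise constant functions $B_1,B_2,\dots$ on $Q$ with unit norm. Let $\varrho(x)=\int|\langle x,u\rangle|\,d\mu(u)$. Let $T_\mu$ be the operator on mean-zero functions with quadratic form

$$\langle T_\mu\varphi,\varphi\rangle=-\frac12\int_Q\int_Q\varrho(x-x')\varphi(x)\varphi(x')\,dx\,dx' .$$

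It is the covariance operator of the Brownian field with variogram $\varrho$, after its average over $Q$ is subtracted. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

Let $P_z\in L^2(Q)$ be block $z$ of the image, and let $P_z^0$ be $P_z$ minus its mean. With $h=1/p$, put

$$T_h=h^{m-1}\sum_z\langle\cdot,P_z^0\rangle P_z^0 .$$

**Theorem 2 (Dictionaries).** *Suppose Condition 1 holds, $\mu\ne0$, and $\mu$ gives no mass to directions of integer vectors. Let $p_1=\dots=p_m\to\infty$ and $d_{\min}\to\infty$. Then $T_h\to T_\mu$ in trace norm, $\sigma_1^2\sim p^md^m\int_Kg^2$, and $B_1\to1$ up to sign. For each fixed $r\ge1$,*

$$\frac{\sigma_{r+1}^2}{p^{m-1}d^m}\to\lambda_r .$$

*If $\lambda_r>0$, the distance from $B_{r+1}$ to the $\lambda_r$-eigenspace of $T_\mu$ tends to zero.*

For convex $K$ and $g=1$, $\varrho(x)$ is $2|x|$ times the volume of the projection of $K$ onto $x^\perp$. The limiting dictionaries therefore see only the sizes of the shadows of $K$. A disc and a Reuleaux triangle of the same width give the same $T_\mu$.

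### 4.3 The hardest convex region

Among centrally symmetric convex bodies of given volume, ellipsoids maximize $\kappa$, by the classical affine isoperimetric inequality. Without symmetry the answer changes. Let $b_1,b_2,b_3$ be unit vectors in the plane with sum zero, and put

$$K_*=\{x_1b_1+x_2b_2+x_3b_3:\ x_i\ge0,\ x_1^2+x_2^2+x_3^2\le1\}.$$

Up to scale, this is the shadow of an octant of a ball along its diagonal. Its boundary consists of three quarter-ellipses.

**Theorem 3 (Affine isoperimetric inequality).** *Every planar convex body $K$ satisfies*

$$\mathrm{as}\Big(\frac{K-K}2\Big)^3\le9\pi^2|K|,$$

*with equality if and only if $K$ is an affine image of $K_*$.*

We do not know the extremal bodies for $m\ge3$.

## Appendix: Proofs

We first prove the results of Section 4 and then the four lemmas that they use. Throughout, $k=m-1$.

Let $(P_z)$ be a square-integrable family in $L^2(Q)$, indexed by a measure space, and let $T=\int\langle\cdot,P_z\rangle P_z$. Put

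$$e_R(T)=\sum_{r>R}\lambda_r(T)=\min_{\dim V\le R}\int\operatorname{dist}(P_z,V)^2 .$$

For two families on the same space, the triangle inequality gives

$$\big|e_R(T)^{1/2}-e_R(T')^{1/2}\big|\le\Big(\int\|P_z-P_z'\|^2\Big)^{1/2}.\tag{3}$$

For $(u,t)\in\mathbb S^{m-1}\times\mathbb R$, let $H_{u,t}$ be the function $1\{\langle x,u\rangle\le t\}$ on $Q$ minus its mean. It vanishes for $|t|\ge\sqrt m$. Two half-spaces differ in $Q$ only inside a slab, so

$$\|H_{u,t}-H_{u',t'}\|^2\le c\,(|u-u'|+|t-t'|).\tag{4}$$

For a finite measure $\omega$ on $\mathbb S^{m-1}\times\mathbb R$, write $T[\omega]=\int\langle\cdot,H_{u,t}\rangle H_{u,t}\,d\omega$ and $e_R(\omega)=e_R(T[\omega])$. In a product such as $\mu\times dt$, the variable $t$ runs over $[-\sqrt m,\sqrt m]$.

### Proof of Theorem 1

*Step 1: cubic blocks.* Apply the map $A=\operatorname{diag}(p_i/p)$, which has determinant one and preserves Condition 1. It multiplies surface area at a point with normal $u$ by $|A^{-1}u|$. It changes normals by $u\mapsto u'=A^{-1}u/|A^{-1}u|$, an odd map with Jacobian $|A^{-1}u|^{-m}$. The new density at $u'$ is therefore $|A^{-1}u|^{m+1}f(u)$, and $\Omega$ is unchanged.

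So we may take the blocks to be $h(z+Q)$, $z\in\mathbb Z^m$. Removing the means is a compression of codimension one. By interlacing,

$$e_R(T_h)\le\frac{E_R}{p^kd^m}\le e_{R-1}(T_h).$$

It suffices to show that $R^{1/m}e_R(T_h)\to\kappa$.

The boundary is Lipschitz, so $S(\partial K\cap B(x,r))\asymp r^k$ for $x\in\partial K$ and $r\le1$. The pixels meeting $\partial K$ thus have total volume $O(h/d_{\min})$. Let $\chi_z$ be the function $1_K(h(z+\cdot))$ on $Q$ minus its mean. Since $g$ is Lipschitz,

$$h^k\sum_z\|P_z^0-g(hz)\chi_z\|^2\le c\,(h+1/d_{\min}).\tag{5}$$

*Step 2: half-spaces.* Fix $\eta>0$ and take the pieces $\Sigma_1,\Sigma_2,\dots$ of Lemma 2. Constants written $c$ do not depend on $\eta$. Consider a piece $\Sigma_i$, the graph of $\phi$ over $F$. Write $\nu(y)$ for the unit normal of the whole graph of $\phi$, oriented as on $\Sigma_i$. Put

$$\mathcal N=\{j\in\mathbb Z^k:\operatorname{dist}(hj,F)\le2\sqrt m\,h\},\tag{6}$$

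$$\mathcal Z_i=\{(j,l)\in\mathcal N\times\mathbb Z:\ -4m\le\phi(hj)/h-l<4m\}.$$

These blocks lie within $O(h)$ of $\Sigma_i$, so the sets $\mathcal Z_i$ are disjoint for small $h$. To $z=(j,l)\in\mathcal Z_i$ assign

$$u_z=\nu(hj),\qquad t_z=(\phi(hj)/h-l)\,\nu_m(hj).$$

This is the tangent half-space of the graph above $hj$, in the coordinates of block $z$. As $\phi$ is $C^2$, it differs from the tangent half-space at a nearest point of $\Sigma_i$ in a fraction at most $c_\eta h$ of the block. Lemma 2(b) then gives $\|\chi_z-H_{u_z,t_z}\|^2\le c_\eta h$.

Let $\mathcal Z_0$ consist of the remaining blocks whose closure contains a point $x\in\partial K$. For such a block, $B(x,h)$ misses every $\Sigma_i$. Otherwise, since $|\nabla\phi|\le\sqrt k$ on $F$, we would have $j\in\mathcal N$ and $|\phi(hj)/h-l|\le2m+2$ for small $h$, and the block would belong to $\mathcal Z_i$.

These balls have bounded overlap, so $\#\mathcal Z_0\le c\eta h^{-k}$. In each ball choose a boundary point where the quantity $\beta_{(1+\sqrt m)h}$ of Lemma 2 is at most its surface average over the ball. Let $(u_z,t_z)$ describe the tangent half-space there. By Lemma 2(a),

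$$h^k\sum_{z\in\mathcal Z_0}\|\chi_z-H_{u_z,t_z}\|^2\le ch .$$

On all other blocks $\chi_z=0$. Define

$$\omega_i=h^k\sum_{z\in\mathcal Z_i}g(hz)^2\delta_{(u_z,t_z)},\qquad \omega=\sum_{i\ge0}\omega_i .$$

For small $h$ we have $\|\omega\|\le c$ and $\|\omega_0\|\le c\eta$. Since $R^{1/m}(h+1/d_{\min})\to0$, the bounds (3), (5) and Lemma 1(a) give

$$R^{1/m}\big(e_R(T_h)-e_R(\omega)\big)\to0.\tag{7}$$

*Step 3: distribution of the half-spaces.* Let $\mu_i$ be the contribution of $\Sigma_i$ to $\mu$. For $y\in\mathbb R^k$ and $\tau\in[0,1)$, define the measure

$$\Psi(y,\tau)=g(y,\phi(y))^2\sum_{l=-4m}^{4m-1}\delta_{(\nu(y),\,(\tau+l)\nu_m(y))}.$$

With $\zeta_h$ and $\zeta$ as in Lemma 3, $\omega_i$ differs from $\int\Psi\,d\zeta_h$ by $o(1)$ in total variation. On $F$ we have $dy\,d\tau=dS\,dt$ and $4m|\nu_m|>\sqrt m$. Hence $\int\Psi\,d\zeta$ agrees with $\mu_i\times dt$ on $\{|t|\le\sqrt m\}$. There are two cases.

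Suppose $\det D^2\phi$ vanishes nowhere on $F$. The normal map is then a local diffeomorphism, so $\mu_i$ is absolutely continuous. Because $R\ll h^{-k}$, we can choose $\varepsilon$ with

$$h^{k/m}\ll\varepsilon\ll R^{-1/m}.$$

By Lemma 3, after mass $o(1)$ is removed from each, $\omega_i$ and $\int\Psi\,d\zeta$ can be coupled with displacement $O(\varepsilon)$. By (3) and (4), such a displacement changes $R^{1/m}e_R$ by $o(1)$.

Suppose instead that $\det D^2\phi=0$ on $F$. By Sard's lemma, $Z=\nu(F)$ is a compact null set, so $\mu_i$ is singular. A displacement $O(h)$ moves $\omega_i$ onto $Z\times\mathbb R$. Lemma 1(a) gives $e_{\lceil\delta R\rceil}(\omega_i)=o(R^{-1/m})$ for every fixed $\delta>0$. By Lemma 1(b), deleting $\omega_i$ changes $R^{1/m}e_R$ by $o(1)$.

*Step 4: conclusion.* Let $\mu'$ be the sum of the $\mu_i$ from the first case. Then $\|\mu_{\rm ac}-\mu'\|\le c\eta$. Use Lemma 1(c) for this difference, for $\omega_0$, and for the masses removed in Step 3. For every $\delta\le1/8$ we obtain

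$$\limsup R^{1/m}\big|e_R(T_h)-e_R(\mu_{\rm ac}\times dt)\big|\le c\,(\delta+\eta\,\delta^{-1/m}).$$

Let $\eta\to0$ and then $\delta\to0$. Lemma 4 yields the formula for $E_R$.

Finally, for $r=\lceil\delta R\rceil$,

$$\frac{E_R-E_{R+r}}r\le\sigma_R^2\le\frac{E_{R-r}-E_R}r .$$

Inserting the formula for $E_R$ and letting $\delta\to0$ gives the formula for $\sigma_R^2$. ∎

### Proof of Corollary 1

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For a standard Gaussian matrix $G$ with $n$ rows, a standard Gaussian vector $\xi$ and a set $W$ of unit vectors,

$$\mathbb E\sup_{w\in W}\big||Gw|-\sqrt n\big|\le c\,\mathbb E\sup_{w\in W}|\langle\xi,w\rangle| .$$

Treat the standardized noise as an extra column of the design. The residual sum of squares of an $R$-term tensor $\mathcal M$ is then $|Gw_{\mathcal M}|^2$, where

$$w_{\mathcal M}=(\mathcal C-\mathcal M,\sigma_\epsilon)=w_{\mathcal C_R}+(\mathcal C_R-\mathcal M,0).$$

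The first summand is fixed and has norm at most $|w_{\mathcal M}|$. The second has norm at most $2|w_{\mathcal M}|$, and its rearrangement has rank at most $2R$. For $W=\{w_{\mathcal M}/|w_{\mathcal M}|\}$, it follows that

$$\mathbb E\sup_{w\in W}|\langle\xi,w\rangle|\le1+2\sqrt{2R}\,\big(p^{m/2}+d^{m/2}\big)=o(\sqrt n).$$

So $|Gw_{\mathcal M}|^2=(1+o_P(1))\,n|w_{\mathcal M}|^2$ uniformly in $\mathcal M$. Therefore

$$E_R+\sigma_\epsilon^2\le\|\widehat{\mathcal C}-\mathcal C\|_F^2+\sigma_\epsilon^2\le(1+o_P(1))(E_R+\sigma_\epsilon^2).$$

Theorem 1 gives $E_R\to\infty$, and the claim follows. ∎

### Proof of Theorem 2

For mean-zero $\varphi$,

$$\langle\varphi,H_{u,t}\rangle^2=-\frac12\iint\big(H_{u,t}(x)-H_{u,t}(x')\big)^2\varphi(x)\varphi(x')\,dx\,dx' .$$

The squared difference has $t$-integral $|\langle x-x',u\rangle|$. Hence $T_\mu=T[\mu\times dt]$.

Use the construction in the proof of Theorem 1. The estimates of Steps 1 and 2 and the Cauchy–Schwarz inequality show that $T_h-T[\omega]\to0$ in trace norm.

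Fix a piece and regard $\tau$ as a point of $\mathbb R/\mathbb Z$. Every weak limit of $\zeta_h$ has first marginal $1_F\,dy$. Shifting $\mathcal N$ by a coordinate vector changes it by $o(h^{-k})$ points. So every limit is invariant under the maps $(y,\tau)\mapsto(y,\tau+\partial_l\phi(y))$.

By hypothesis, some $\partial_l\phi(y)$ is irrational for almost every $y\in F$ with $g(y,\phi(y))\ne0$. At these points the conditional law of $\tau$ is uniform. For $y$ near $F$, the operator $T[\Psi(y,\tau)]$ is continuous in trace norm and periodic in $\tau$, since the end terms of the sum vanish. Thus $T[\omega_i]\to T[\mu_i\times dt]$. The omitted parts have trace at most $c\eta$, so $T_h\to T_\mu$.

Now split $L^2(Q)$ into constants and mean-zero functions. The operator $h^k\sum_z\langle\cdot,P_z\rangle P_z$ has eigenvalues $\sigma_r^2/(p^kd^m)$ and eigenfunctions $B_r$. It equals

$$\begin{pmatrix}\alpha&b^*\\ b&T_h\end{pmatrix}=\frac1\alpha\begin{pmatrix}\alpha\\ b\end{pmatrix}\begin{pmatrix}\alpha\\ b\end{pmatrix}^{*}+\begin{pmatrix}0&0\\0&T_h-bb^*/\alpha\end{pmatrix}.$$

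Here $\alpha\sim h^{-1}\int_Kg^2\to\infty$ and $\|b\|\le ch^k\sum_z\|P_z^0\|=O(1)$. Conjugate by a rotation, tending to the identity, that makes $(\alpha,b)$ a constant function. The result is $\operatorname{diag}(\alpha,T_\mu)+o(1)$ in operator norm. Weyl's inequality gives the eigenvalues. The eigenfunction statements follow because positive eigenvalues of $T_\mu$ are isolated. ∎

### Proof of Theorem 3

For a planar convex body $M$, $\mathrm{as}(M)$ is the affine length of $\partial M$, that is, the integral of the cube root of the almost everywhere defined curvature. Affine length is additive over arcs and invariant under area-preserving affine maps. The classical inequality states that

$$\mathrm{as}(M)^3\le8\pi^2|M|,\tag{8}$$

with equality exactly for ellipses (Schneider, 2014, Section 10.5; Chen et al., 2004, Theorem 4.1).

Put $K_0=(K-K)/2$. Write $h_K$ for the support function and $V$ for mixed area. Steps 1 and 2 follow the method of Chakerian (1966).

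*Step 1: two hexagons.* We claim that there are points $v_i\in\partial K_0$ and outer normals $u_i$ at $v_i$, for $i\in\mathbb Z/6$, with

$$v_{i-1}+v_{i+1}=v_i,\qquad u_{i+3}=-u_i,\qquad\langle u_i,v_i\rangle=1,$$

such that a translate of $K$ lies in $X=\{x:\langle u_i,x\rangle\le1\text{ for all }i\}$.

Suppose first that $K$ is smooth with positive curvature. For $v_1\in\partial K_0$, strict convexity gives a unique $v_2\in\partial K_0$ with $\det(v_1,v_2)>0$ and $v_2-v_1\in\partial K_0$. All $v_i$ and $u_i$ are then continuous odd functions of $v_1$.

Put $q(u)=(h_K(u)-h_K(-u))/2$. The $3\times3$ determinant with rows $(u_i,q(u_i))$, $i=1,2,3$, is odd in $v_1$, so it vanishes somewhere. There we have $q(u_i)=\langle u_i,x\rangle$ for some $x$. Hence $h_{K-x}(u_i)=h_{K_0}(u_i)=1$ for all $i$.

The general case follows by approximation. All the data stay bounded, since $X\subset2K_0$ by the description in Step 2. The limits of $v_1$ and $v_2$ remain independent because $v_2-v_1\in\partial K_0$. From now on we assume $K\subset X$.

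*Step 2: areas.* The hexagon $Y$ with vertices $v_i$ consists of six triangles $0v_iv_{i+1}$ of equal area $\Delta$. Put $a_i=\langle u_i,v_{i+1}\rangle$. Then $\langle u_i,v_{i-1}\rangle=1-a_i$, so $a_i\in[0,1]$. Also $a_{i+3}=a_i$.

In the sector $\{xv_i+yv_{i+1}:x,y\ge0\}$, the set $X$ is given by

$$x+a_iy\le1,\qquad(1-a_{i+1})x+y\le1 .$$

Thus $X$ is $Y$ together with six triangles $v_iw_iv_{i+1}$, of areas

$$\tau_i=\Delta\,\frac{(1-a_i)a_{i+1}}{1-a_i+a_ia_{i+1}} .$$

Sums and products below run over $i=1,2,3$. Clearing denominators gives Routh's identity

$$1-\sum\frac{\tau_i}\Delta=\frac{\big(\prod a_i-\prod(1-a_i)\big)^2}{\prod(1-a_i+a_ia_{i+1})}\ge0 .$$

If a denominator vanishes, then $a_i=1$ and $a_{i+1}=0$, and the three areas are $0$, $a_{i+2}\Delta$ and $(1-a_{i+2})\Delta$. In all cases $\sum\tau_i\le\Delta$.

Let $\alpha_i$ be the area of the part of $K_0$ in the $i$-th triangle. We have $|K|=2|K_0|-V(K,-K)$, and $V(K,-K)\le|X|$ because $\pm K\subset X$. Therefore

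$$|K|\ge6\Delta+4\sum\alpha_i-2\sum\tau_i\ge4\sum(\alpha_i+\tau_i).\tag{9}$$

*Step 3: reflection.* Let $\ell_i$ be the affine length of $\partial K_0$ between $v_i$ and $v_{i+1}$. If $\tau_i=0$, this arc is a segment and $\ell_i=0$. Otherwise, an area-preserving affine map sends $v_i,w_i,v_{i+1}$ to $(b,0),(b,b),(0,b)$, where $b^2=2\tau_i$.

The arc and its reflections in the two axes bound a convex body of area $4(\alpha_i+\tau_i)$ and affine perimeter $4\ell_i$. By (8),

$$\ell_i^3\le\frac{\pi^2}2(\alpha_i+\tau_i).$$

For $\tau_i>0$, equality holds only if the image of the arc is a quarter circle. Hölder's inequality and (9) now give

$$\mathrm{as}(K_0)^3=8\Big(\sum\ell_i\Big)^3\le72\sum\ell_i^3\le36\pi^2\sum(\alpha_i+\tau_i)\le9\pi^2|K| .$$

*Step 4: $K_*$ attains equality.* Subtracting $\min_ix_i$ from every $x_i$ shows that $K_*$ is the union of three linear images of a quarter disc, each with determinant $\vartheta=\sqrt3/2$. Hence $|K_*|=3\pi\vartheta/4$ and $\mathrm{as}(K_*)=3\pi\vartheta^{1/3}/2$.

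The normals of its three arcs fill alternate sixths of the circle, so $f(u)f(-u)=0$ almost everywhere. Thus $\Omega=2^{1/3}\mathrm{as}(K_*)$ and $\Omega^3=9\pi^2|K_*|$.

*Step 5: uniqueness.* Suppose equality holds. The $\ell_i$ are then equal and positive, and every arc in Step 3 is a quarter circle. So the $\tau_i$ are equal, and equality in (9) gives $\tau_i=\Delta/3$. This means $a_{i+1}(3-4a_i)=1-a_i>0$, whence

$$a_{i+1}-a_i=\frac{(2a_i-1)^2}{3-4a_i}\ge0 .$$

Periodicity forces $a_i=1/2$. Normalize $Y$ to be a fixed regular hexagon. Then $X$ and $K_0$ are determined and have the symmetries of $Y$, and $\mu_{K_0}$ has a positive density.

Equality also holds throughout

$$V(K,-K)=\frac12\int h_K(-u)\,d\mu_K\le\frac12\int h_X(-u)\,d\mu_K=V(K,X)\le|X| .$$

Let $U_i$ be the open arc of normals of $X$ at $w_i$. If $\mu_K(U_i)>0$, then $h_K(-u)=h_X(-u)$ for some $u\in U_i$, so $-w_i\in K$. Since $K\subset X$, this implies $\mu_K(-U_i)=0$.

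But $\mu_K+\mu_{-K}=2\mu_{K_0}$. So in each pair $\pm U_i$, the measure $\mu_K$ equals $2\mu_{K_0}$ on one arc and vanishes on the other. The vectors $\int_{U_i}u\,d\mu_{K_0}$ are equal positive multiples of the $w_i$. The condition $\int u\,d\mu_K=0$ therefore forces the chosen arcs to alternate.

This determines $K$ up to translation and $K\mapsto-K$. There is only one affine class of extremal bodies, and it contains $K_*$. ∎

### Lemmas

**Lemma 1.** *Let $\omega,\omega'$ be finite measures on $\mathbb S^{m-1}\times\mathbb R$.*

*(a) For $R\ge1$, $e_R(\omega)\le c\|\omega\|R^{-1/m}$. If $\omega$ is carried by $Z\times\mathbb R$ for a compact null set $Z$, then $e_R(\omega)\le\|\omega\|\,o(R^{-1/m})$, where the $o$-term depends only on $Z$.*

*(b) For $\delta\le1/8$ and $R\ge1/\delta$,*

$$0\le e_R(\omega+\omega')-e_R(\omega)\le c\delta\|\omega\|R^{-1/m}+e_{\lceil\delta R\rceil}(\omega').$$

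*(c) For the same $\delta$ and $R$,*

$$R^{1/m}|e_R(\omega)-e_R(\omega')|\le c\big(\delta\|\omega\|+\delta^{-1/m}\|\omega-\omega'\|\big).$$

**Proof.** (a) The set $\mathbb S^{m-1}\times[-\sqrt m,\sqrt m]$ has an $\varepsilon$-net with $O(\varepsilon^{-m})$ points. Take the span of the corresponding $H_{u,t}$ and apply (4). The $\varepsilon$-neighbourhood of $Z$ has measure $o(1)$, so $o(\varepsilon^{-m})$ points suffice in the second case.

(b) Let $r=\lceil\delta R\rceil\le2\delta R\le R/4$. Adding optimal subspaces gives $e_R(\omega+\omega')\le e_{R-r}(\omega)+e_r(\omega')$. Each eigenvalue of $T[\omega]$ with index above $R-r$ is at most

$$\frac4R\,e_{\lfloor R/2\rfloor}(\omega)\le c\|\omega\|R^{-1-1/m}.$$

This bounds $e_{R-r}(\omega)-e_R(\omega)$. The lower bound is monotonicity.

(c) Compare both measures with $\min(\omega,\omega')$, using (a) and (b). ∎

**Lemma 2.** *Assume Condition 1. For $x\in\partial K$ with a normal, let $\mathbb H_x=\{w:\langle w-x,\nu(x)\rangle\le0\}$ and*

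$$\beta_r(x)=r^{-m}\,|(K\triangle\mathbb H_x)\cap B(x,r)| .$$

*(a) $\int_{\partial K}\beta_r\,dS\le cr$ for small $r$.*

*(b) For every $\eta>0$ there are finitely many disjoint compact sets $\Sigma_i\subset\partial K$ with $S(\partial K\setminus\bigcup\Sigma_i)<\eta$, each with the following properties.*

- *On $\Sigma_i$, $\beta_r\le c_\eta r$ for all $r>0$.*
- *After a permutation of coordinates, $\Sigma_i$ is the graph of some $\phi\in C_c^2(\mathbb R^k)$ over a compact set $F$.*
- *On $\Sigma_i$, $\nu$ is normal to the graph of $\phi$, and $\nu_m$ has constant sign with $|\nu_m|\ge m^{-1/2}$.*
- *$\det D^2\phi$ vanishes either everywhere or nowhere on $F$.*

**Proof.** Cover $\partial K$ by finitely many slightly shrunken charts from Condition 1. For $x=(y,\phi(y))$ and small $r$,

$$r^m\beta_r(x)\le\int_{|s|\le r}|\phi(y+s)-\phi(y)-\langle\nabla\phi(y),s\rangle|\,ds.\tag{10}$$

(a) It suffices to bound the integral of the right side for convex $\phi$. The absolute value can then be dropped, and the gradient term integrates to zero. For a smooth nonnegative cutoff $\psi$,

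$$\int\psi(y)\int_{|s|\le r}(\phi(y+s)-\phi(y))\,ds\,dy=\int\phi(y)\int_{|s|\le r}(\psi(y-s)-\psi(y))\,ds\,dy=O(r^{m+1}).$$

(b) By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So (10) gives $\sup_r\beta_r(x)/r<\infty$ for almost every $x$.

A convex function also agrees with a $C^2$ function outside a set of arbitrarily small measure (Alberti, 1994). The gradients agree almost everywhere on the coincidence set. Thus almost all of $\partial K$ lies in countably many $C^2$ hypersurfaces with matching normals. Near each point, such a hypersurface is a graph in a coordinate direction $l$ with $|\nu_l|\ge m^{-1/2}$ at that point.

Partition $\partial K$, up to a null set, into countably many measurable parts on each of which all four properties hold. Keep finitely many parts and take large compact subsets of them. ∎

**Lemma 3.** *Let $\phi\in C_c^2(\mathbb R^k)$, let $F$ be compact, and let $\mathcal N$ be as in (6). With $\{\cdot\}$ denoting the fractional part, define measures on $\mathbb R^k\times[0,1)$ by*

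$$\zeta_h=h^k\sum_{j\in\mathcal N}\delta_{(hj,\{\phi(hj)/h\})},\qquad\zeta=1_F(y)\,dy\,d\tau .$$

*Suppose $\det D^2\phi\ne0$ on $F$, and let $\varepsilon\to0$ with $\varepsilon\gg h^{k/m}$. After mass $o(1)$ is removed from each, $\zeta_h$ and $\zeta$ can be coupled with displacement $O(\varepsilon)$.*

**Proof.** Let $M=\lceil1/\varepsilon\rceil$. Since $M^{1+1/k}h=(M^mh^k)^{1/k}\to0$, we can choose integers $L$ with

$$M/L^k\to0,\qquad LMh\to0.\tag{11}$$

Partition $\mathbb Z^k$ into cubes $I$ of side $L$, and partition $\mathbb R/\mathbb Z$ into $M$ equal arcs $J$. Shift the two partitions independently and uniformly at random. Let $X_{I,J}$ count the $j\in\mathcal N\cap I$ with $\phi(hj)/h\in J$ modulo one. Put

$$w(v)=\prod_l\Big(1-\frac{|v_l|}L\Big)_+,\qquad G_v(y)=\frac{\phi(y+hv)-\phi(y)}h,\qquad\psi_\theta(x)=\big(1+\theta-M\operatorname{dist}(x,\mathbb Z)\big)_+ .$$

Counting pairs $(j,j+v)$ gives

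$$\mathbb E\sum_{I,J}X_{I,J}^2\le\sum_{v\in\mathbb Z^k}w(v)\sum_{j\in\mathcal N}\psi_0(G_v(hj)).\tag{12}$$

We have $\nabla G_v(y)=\int_0^1D^2\phi(y+shv)v\,ds$, which is $O(L)$ when $w(v)>0$. Hence $\psi_0(G_v(hj))\le\psi_\theta(G_v(y))$ for $y\in hj+[0,h)^k$, where $\theta=O(LMh)\to0$. So $h^k$ times the inner sum in (12) is at most the integral of $\psi_\theta(G_v)$ over a shrinking neighbourhood of $F$.

Fix $\gamma\in(0,1)$. Cover a neighbourhood of $F$ by finitely many cubes $U$ of total volume at most $|F|+\gamma$. Take them so small that each has an invertible matrix $A$ with

$$|D^2\phi(y)v-Av|\le\gamma|Av|$$

for all $v$ and all $y$ in a neighbourhood of $U$.

For $v\ne0$ and small $h$, the derivative of $G_v$ in the direction of $Av$ lies between $(1-\gamma)|Av|$ and $(1+\gamma)|Av|$ on $U$. Along a chord of length $\ell$ in this direction, $G_v$ runs through at most $(1+\gamma)|Av|\ell+1$ periods. Since $\int_0^1\psi_\theta=(1+\theta)^2/M$, integration over the chords gives

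$$\int_U\psi_\theta(G_v)\,dy\le\frac{(1+\theta)^2}M\Big(\frac{1+\gamma}{1-\gamma}\,|U|+\frac{c_\gamma}{|v|}\Big).$$

Now $\sum_vw(v)=L^k$ and $\sum_{v\ne0}w(v)/|v|=o(L^k)$. The term $v=0$ in (12) is $O(h^{-k})=o(h^{-k}L^k/M)$ by (11). As $\gamma$ is arbitrary, some choice of partitions satisfies

$$\sum_{I,J}X_{I,J}^2\le(|F|+o(1))\,h^{-k}L^k/M .$$

Let $\mathcal I$ be the set of cubes meeting $\mathcal N$. Compactness of $F$ gives $h^k\#\mathcal N\to|F|$ and $(hL)^k\#\mathcal I\to|F|$. Expanding the square,

$$\sum_{I\in\mathcal I,\,J}\big(X_{I,J}-L^k/M\big)^2=o(h^{-k}L^k/M).$$

The Cauchy–Schwarz inequality then gives $h^k\sum_{I\in\mathcal I,J}|X_{I,J}-L^k/M|\to0$.

The boxes $h(I+[0,1)^k)\times J$, $I\in\mathcal I$, have volume $h^kL^k/M$. They cover $F\times[0,1)$ with excess volume $o(1)$. Hence the sum of $|\zeta_h(\text{box})-\zeta(\text{box})|$ over the boxes tends to zero.

Discard the boxes whose arc contains $0$, which carry mass $o(1)$. The others have diameter $O(\varepsilon)$. Couple as much mass as possible within each of them. ∎

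The last lemma is of the type proved by Widom (1963) and Birman and Solomyak (1970). We give a direct proof because $f$ is only integrable. The lower bound uses the argument of Li and Yau (1983).

**Lemma 4.** *For $0\le f\in L^1(\mathbb S^{m-1})$ and $\kappa$ as in (1), $R^{1/m}e_R(f\,du\times dt)\to\kappa$.*

**Proof.** Since $H_{-u,-t}=-H_{u,t}$, we may replace $f$ by its even part. The constant $\kappa$ is continuous in $f\in L^1$. By Lemma 1(c), we may therefore assume that $f$ is even, continuous and positive. Let $T=T[f\,du\times dt]$, extended to complex functions.

Write $\widehat\varphi(\xi)=\int_Q\varphi(x)e^{-2\pi i\langle\xi,x\rangle}dx$. For mean-zero $\varphi$, the function $t\mapsto\langle\varphi,H_{u,t}\rangle$ has compact support and Fourier transform $\widehat\varphi(su)/(2\pi is)$. Plancherel's theorem and polar coordinates give

$$\langle T\varphi,\varphi\rangle=\int_{\mathbb R^m}a(\xi)|\widehat\varphi(\xi)|^2d\xi,\qquad a(\xi)=\frac{f(\xi/|\xi|)}{2\pi^2|\xi|^{m+1}} .$$

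Let $\Gamma=\{a>1\}\cup\{0\}$ and $v=|\Gamma|$. Polar coordinates give

$$v=\frac{\Omega}{m\,(2\pi^2)^{m/(m+1)}},\qquad\int_{\mathbb R^m\setminus s\Gamma}a=\frac{mv}s,\qquad\kappa=mv^{1+1/m}.$$

*Lower bound.* Let $\varphi_0=1$, and let $\varphi_1,\dots,\varphi_R$ be the leading orthonormal eigenfunctions of $T$. Put $b=\sum_{r=0}^R|\widehat\varphi_r|^2$. By Parseval's identity,

$$e_R(T)=\int a\,(1-b),\qquad0\le b\le1,\qquad\int b=R+1 .$$

Under these constraints the integral is smallest when $b$ is the indicator of a superlevel set of $a$. So $e_R(T)\ge\kappa(R+1)^{-1/m}$.

*Upper bound.* For small $\delta>0$, enlarge $\Gamma$ by thin arms along the axes:

$$\Gamma'=\Gamma\cup\bigcup_i\{\xi:\ |\xi_i|<1/\delta,\ |\xi_l|<\delta^2\text{ for }l\ne i\}.$$

Then $|\Gamma'|\le v+c\delta$. Put $\Lambda=\mathbb Z^m\cap s\Gamma'$, so that $\#\Lambda\sim|\Gamma'|s^m$ as $s\to\infty$. Projecting onto the Fourier modes in $\Lambda$ gives

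$$e_{\#\Lambda}(T)\le\int a(\xi)\,\mathbb P(W_\xi\notin\Lambda)\,d\xi .$$

Here $W_\xi\in\mathbb Z^m$ has independent coordinates with

$$\mathbb P(W_{\xi,i}=l)=\frac{\sin^2\pi\xi_i}{\pi^2(\xi_i-l)^2}.$$

In particular, $\mathbb P(|W_{\xi,i}-\xi_i|\ge r)\le c\min(1,|\xi|^2)/r$ for $r\ge1$.

If $W_\xi\notin\Lambda$, then one coordinate has size at least $s/\delta$, or two have size at least $\delta^2s$. For $|\xi|\le\delta^2s/2$ and large $s$, this has probability at most

$$c\min(1,|\xi|^2)\big(\delta/s+\delta^{-4}s^{-2}\big).$$

Since $a\min(1,|\xi|^2)$ is integrable, this region contributes at most $(c\delta+o(1))/s$.

On the complement, substitute $\xi=s\xi'$. The probability tends to zero for each $\xi'$ in the open set $\Gamma'$, and $a$ is integrable on $\{|\xi'|>\delta^2/2\}$. By dominated convergence, this region contributes at most $(mv+o(1))/s$.

Take $s=(R/(|\Gamma'|+\delta))^{1/m}$, so that $\#\Lambda\le R$ for large $R$. Then

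$$\limsup R^{1/m}e_R(T)\le(mv+c\delta)(v+c\delta)^{1/m}.$$

Letting $\delta\to0$ completes the proof. ∎
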